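# Forging the Mirror Image: Exact Limits of Frame-Proof Verification for PIVOT

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-bit watermark supports attribution only if one user's text cannot be edited into evidence against another. The PIVOT watermark encodes a bit by laying out token probabilities in a secret order or in its reverse. We ask when an editor without the key can imitate the reversed order so well that no model-free verifier can tell the difference. We show that the reversed rank distribution is an alternating sum of forward ones in which tokens have been merged. For memoryless sources, this gives an exact threshold. Put $\Lambda(1)=0$ and $\Lambda(n)=n2^{n-2}-n+1$ for $n\ge2$. Honest text can be forged perfectly if the mean of $\Lambda(\text{support size})$ is at most one. Otherwise, a single universal verifier separates it from all forgeries. We also find the exact edit rate that frame-proof verification can tolerate. For arbitrary autoregressive sources, we show that the number of tokens needed per bit is of order $1/\delta$, where $\delta$ is the probability mass outside the *two* most likely tokens.

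## 1 Introduction

Watermarks for language models are moving from detection to attribution. Zero-bit schemes test whether a text depends on a secret key (Kirchenbauer et al. 2023; Kuditipudi et al. 2024), and pivotal statistics calibrate such tests without access to the model (Li et al. 2025). Once the watermark names a user, calibration on unwatermarked text is no longer enough, because a dishonest user starts from text that already depends on the key.

Multi-bit schemes differ in how their payloads are related. CertMark (Batorski, Spurek, and Swoboda 2026a) and per-user key registries (Li et al. 2026) give each payload independent randomness. A wrong payload then follows the null law, and false accusations can be bounded. MirrorMark (Jiang et al. 2026) and PIVOT (Zhang et al. 2026) instead make the two values of a bit mirror images. This widens the gap between their scores, but it removes the independence on which those bounds rest.

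The closest work is that of Batorski, Spurek, and Swoboda (2026b), who study keyless rewriting toward a chosen payload and bound its success through symmetries of the key. We consider the same kind of threat and ask the verifier's question: can *any* test tell the forged bit from an honest one? To our knowledge, this question has not been studied for a mirrored sampler.

We answer it for PIVOT, with three contributions.

1. We compute the drift of PIVOT's statistic under arbitrary keyless edits, and prove an identity that builds the reverse layout from forward layouts.
2. We determine exactly which memoryless sources can be forged, and exactly how many edits a frame-proof verifier can survive. Both converses apply to all verifiers.
3. We give a simple frame-proof test with finite-sample guarantees. Its block length is optimal up to a universal constant.

Proofs appear in the supplementary material.

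## 2 Methodology

### 2.1 Problem setup

Let $\mathcal V$ be a vocabulary of size $V\ge3$. We use the ideal-key model of Zhang et al. (2026), with a fresh key for each document, and study one block of $N$ positions carrying a bit $b$. At position $t$, the key supplies $\zeta_t=(U_t,\Pi_t)$. Here $U_t$ is uniform on $[0,1)$, $\Pi_t:\mathcal V\to\{0,\dots,V-1\}$ is a uniform ranking, and all these variables are independent.

A *source* chooses the next-token law $P_t=(p_t(v))_v$ from the previous tokens and from private randomness independent of the key, such as a prompt. PIVOT fills $[0,1)$ with intervals of lengths $p_t(v)$, in increasing rank order if $b=0$ and in decreasing order if $b=1$. It emits the token $W_t$ whose interval contains $U_t$.

An *editor* sees the whole text $W^N$ and the source's private randomness, but not the key. It may toss coins, and it outputs any text $\widetilde W^N$. A *verifier* sees only $(\widetilde W^N,\zeta^N)$.

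For a next-token law $P$, let $n(P)$ be its support size and $p_{(1)}\ge p_{(2)}$ its two largest probabilities. Let $Q_P^b$ be the law of $(U,\Pi(W))$ under bit $b$. Let $Q_\varnothing$ be the null law, under which the scalar and the rank are independent and uniform.

### 2.2 Editing: reversing the drift without the key

PIVOT scores a token $v$ through
$$X(v)=(2U-1)\Big(\frac{2\Pi(v)}{V-1}-1\Big).$$
Positive values support bit 0 and negative values support bit 1. Put $\kappa_V=(V+1)/(3(V-1))$.

**Theorem 1 (Drift after editing).** *Under bit 0, for every $v$ and every $w$ with $p(w)>0$,*
$$\mathbb E[X(v)\mid W=w]=\kappa_V\big(\mathbf 1\{v=w\}-p(v)\big).$$
*Moreover, there is an editor with $\widetilde W\sim P$ and*
$$\mathbb E X(\widetilde W)=-\kappa_V\Big(\sum_v p(v)^2-(2p_{(1)}-1)_+\Big),$$
*which is negative unless $P$ is a point mass.*

The case $v=w$ is the known drift of inverse transform sampling (Kuditipudi et al. 2024). The case $v\ne w$ says that a likely token that was passed over is evidence for the opposite bit.

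For instance, if $P$ is uniform on two to five tokens, the edited statistic lies in the reverse moment class $\mathcal Q_\Delta^-$ of Zhang et al. (2026) at their setting $\Delta=0.1$. Their score is designed to read this class as bit 1.

### 2.3 Forging: the reverse layout as a sum of forward layouts

Deceiving every verifier requires more than matching a mean. Let $\sigma$ be a partition of the support of $P$ into $|\sigma|$ groups. The *merged law* $P_\sigma$ moves the mass of each group onto one representative of that group.

**Theorem 2 (Mirror identity).** *For every $P$ with $n(P)=n$,*
$$Q_P^1=\sum_\sigma(-1)^{|\sigma|-1}c(\sigma)\,Q^0_{P_\sigma},\qquad c(\sigma)=\frac{(|\sigma|-1)!}{(n-1)!}\prod_{B\in\sigma}|B|!\,.$$
*The weights satisfy $\sum_{|\sigma|=j}c(\sigma)=\binom nj$.*

An editor can realize the negative terms. On a law with $j$ tokens, replacing the emitted token by one of the other $j-1$ at random multiplies the deviation from $Q_\varnothing$ by $-1/(j-1)$.

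**Example.** For $n=3$, with the sum taken over the support,
$$Q_P^1=Q_P^0-\sum_v Q^0_{(p(v),\,1-p(v))}+3Q_\varnothing.$$
Suppose an honest bit-1 source uses $P$ with probability $1/4$ at each position and is otherwise deterministic. A forger holding bit 0 picks uniformly among $P$ and the three two-token laws. It keeps the token in the first case and swaps it in the others. Both procedures produce $\frac14Q_P^1+\frac34Q_\varnothing$.

## 3 Statistical Framework

### 3.1 Frame-Proof Testing

By symmetry, it suffices to test the claim that the block carries bit 1. We borrow the following term from Boneh and Shaw (1998).

**Definition 1 (Frame-proof verifier).** A verifier is *frame-proof at level $\alpha$* if it accepts with probability at most $\alpha$ for every source run with bit 0 and every editor.

As in model-free calibration, the guarantee must hold for every source. It includes Type-I control, since an editor may ignore its input.

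For an $L$-bit payload, test both values in every block, and report a payload only if exactly one value passes in each. The rest of the document can be absorbed into the randomness of the source and the editor. A wrong payload is therefore reported with probability at most $L\alpha$.

Theorems 3 and 4 describe honest text by the i.i.d. model also used by Gilani et al. (2026). Definition 1 continues to range over all sources.

**Assumption 1 (Memoryless honest source).** The laws $P_t$ are i.i.d. from a distribution $\pi$, independently of the key, and $\pi$ is invariant under relabeling of the vocabulary.

Invariance expresses that the verifier does not know which tokens are likely. It can be dropped for verifiers that use only scalars and ranks, as PIVOT's does.

### 3.2 Exact Forgery Threshold

Let $\lambda_1=0$, $\lambda_j=1$ for odd $j\ge3$, and $\lambda_j=j-1$ for even $j$. Define
$$\Lambda(n)=\sum_{j=1}^n\lambda_j\binom nj.$$
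Summing the odd and even terms separately gives $\Lambda(1)=0$ and $\Lambda(n)=n2^{n-2}-n+1$ for $n\ge2$.

Let $m_j$ and $M_j$ be the laws of the minimum and the maximum of $j$ ranks drawn without replacement. The law $m_j$ has support $\{0,\dots,V-j\}$, so $m_1,\dots,m_V$ are linearly independent. Hence there is a unique function $f$ on ranks with
$$\mathbb E_{m_j}f=(-1)^{j-1}\lambda_j,\qquad j=1,\dots,V.\tag{1}$$
For $N\ge2$, define
$$h(u,r)=\omega(u)f(r),\qquad \omega(u)=\frac{4}{u\log N}\,\mathbf 1\{N^{-1/2}<u<N^{-1/4}\}.$$
The *universal verifier* accepts when
$$\frac1N\sum_{t=1}^Nh\big(U_t,\Pi_t(\widetilde W_t)\big)>1+\frac{4\|f\|_\infty}{\log N}\Big(V\log V+2\sqrt{\log(1/\alpha)}\Big).\tag{2}$$

**Theorem 3 (Forgery threshold).** *The verifier (2) is frame-proof at level $\alpha$ for every $N\ge2$. Under Assumption 1:*

*(a) If $\mathbb E_\pi\Lambda(n(P))>1$, it accepts honest bit-1 text with probability tending to one.*

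*(b) If $\mathbb E_\pi\Lambda(n(P))\le1$, some bit-0 source and editor reproduce exactly the joint law of the honest bit-1 text and the key. Every frame-proof verifier then has power at most $\alpha$, at every length.*

The threshold depends only on support sizes, and not on the probabilities. Zhang et al. (2026) work over the class $\mathcal P_\Delta=\{P:p_{(1)}\le1-\Delta\}$ with $\Delta<1/2$. This class contains two-token laws, and $\Lambda(2)=1$. Thus no frame-proof verifier has nontrivial worst-case power over it.

### 3.3 Exact Edit Radius

We next require the verifier to recognize honest text that has itself been edited.

**Theorem 4 (Edit radius).** *Suppose Assumption 1 holds, with $\pi$ the uniform relabeling of a fixed $P$ that has $n\ge2$ tokens. Put*
$$\rho^\ast=1-p_{(1)}-\frac{n-1}{\Lambda(n)}\,p_{(2)}.$$
*Consider editors that change at most $\rho N$ tokens of an honest bit-1 text.*

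*(a) If $\rho<\rho^\ast$, the verifier (2) accepts with probability tending to one, uniformly over these editors.*

*(b) If $\rho>\rho^\ast$, one such editor makes every frame-proof verifier accept with probability at most $\alpha+o(1)$.*

If the two bit values use independent keys, the corresponding radius is $1-p_{(1)}$. Indeed, Type-I control then implies frame-proofness, and Theorem 1 leaves an average drift of at least $\kappa_V(1-p_{(1)}-\rho)$. At any larger edit rate, the editor can write the most likely token everywhere with probability tending to one.

Mirroring therefore costs exactly $(n-1)p_{(2)}/\Lambda(n)$ in edit tolerance.

### 3.4 Finite-Sample Guarantees

The verifier (2) locates both thresholds, but it converges far too slowly for real vocabularies. Moreover, an untruncated softmax always falls under Theorem 3(a), so the relevant question there is the block length. It is governed by
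$$\operatorname{tail}(P)=1-p_{(1)}-p_{(2)}.$$

Fix $0<\delta\le2/3$, write $R_t=\Pi_t(\widetilde W_t)$, and set
$$e_t=\begin{cases}\dfrac{3(R_t+1)}{2(V+1)},&U_t<\delta/2,\\[2mm]\dfrac{3(V-R_t)}{2(V+1)},&U_t>1-\delta/2,\\[2mm]1,&\text{otherwise.}\end{cases}$$
Let $\beta$ denote the probability of rejecting unedited bit-1 text.

**Theorem 5 (Block length).** *The following hold for arbitrary autoregressive sources.*

*(a) The verifier that accepts when $\prod_te_t\ge1/\alpha$ is frame-proof at level $\alpha$. If $\operatorname{tail}(P_t)\ge\delta$ for all histories, then*
$$\beta\le\alpha^{-1/2}\exp(-N\delta/50).$$

*(b) If $\operatorname{tail}(P_t)\le\delta$ for all histories, every verifier that is frame-proof at level $\alpha$ satisfies*
$$\alpha+\beta\ge(1-3\delta/2)^N.$$

For every source with tail mass $\delta\le1/2$, errors $\alpha=\beta\le1/4$ therefore take $\Theta(\delta^{-1}\log(1/\alpha))$ tokens per bit. The constants do not depend on $V$. The balance between the two leading tokens, which can dominate PIVOT's drift, does not affect this order.

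## 4 Numerical Results

The values below are evaluated from the theorems; no language-model experiments were run.

| $n$ | $\Lambda(n)$ | Largest forgeable share | Radius, mirrored | Radius, independent keys |
|---|---|---|---|---|
| 2 | 1 | 1.000 | 0.000 | 0.500 |
| 3 | 4 | 0.250 | 0.500 | 0.667 |
| 4 | 13 | 0.077 | 0.692 | 0.750 |
| 5 | 36 | 0.028 | 0.778 | 0.800 |

*Table 1: The share is the fraction of positions with $n$ candidates when all other positions are deterministic. The radii are for the uniform law on $n$ tokens.*

Full support need not help at practical lengths. Suppose $p_{(1)}=0.6$ and $p_{(2)}=0.399$ at every step. The Gini impurity is about $0.48$, so PIVOT's drift is large. Yet at $N=128$, the primary block length of Zhang et al. (2026), every verifier that is frame-proof at level $0.05$ has power below $0.23$.

## 5 Conclusion

Whether PIVOT's mirror image can be forged is decided by the single quantity $\mathbb E\Lambda(n(P))$. The same function gives the exact loss of edit tolerance relative to independent keys. These exact results assume memoryless honest sources, while the block-length bounds are general but match only up to constants. The perfect forgeries choose their own source. They limit what a model-free verifier can guarantee, and do not show that a particular deployed model can be prompted to supply that source.

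## Supplementary Material

### A Preliminaries

**Conditional independence.** Let $\mathcal G$ be generated by the source's private randomness, the text $W^N$, and the editor's coins. All $P_t$ and $\widetilde W_t$ are $\mathcal G$-measurable.

Given the private randomness, the event that a specified text is emitted is an intersection of events, one for each $\zeta_t$. Hence, given $\mathcal G$, the $\zeta_t$ are independent. Each is distributed as a fresh key conditioned on emitting $W_t$ from $P_t$.

**Order statistics.** Let $w\in C\subseteq\mathcal V$ with $|C|=k$. The token $w$ has the lowest rank in $C$ with probability $1/k$. Given this event,
$$\Pi(v)\sim\begin{cases}m_k,&v=w,\\(km_1-m_k)/(k-1),&v\in C\setminus\{w\},\\m_1,&v\notin C.\end{cases}\tag{3}$$
Indeed, the relative order within $C$ is independent of the set $\Pi(C)$ and of the ranks outside $C$. This gives the first and third cases. It also shows that the $k$ laws for $v\in C$ average to $m_1$, which gives the second by symmetry. The same statement holds for the highest rank, with $M_k$ in place of $m_k$.

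Finally, $m_1=M_1$ is uniform, and inclusion–exclusion gives
$$m_k=\sum_{j=1}^k(-1)^{j-1}\binom kjM_j,\qquad M_k=\sum_{j=1}^k(-1)^{j-1}\binom kjm_j.\tag{4}$$

### B Proof of Theorem 1

Since $\Pr(W=w\mid\Pi)=p(w)$, the ranking remains uniform given $W=w$, and $U$ is uniform on the interval of $w$. Put $\chi_{wa}=\operatorname{sgn}(\Pi(w)-\Pi(a))$. Then
$$\mathbb E[2U-1\mid\Pi,W=w]=\sum_{a\ne w}p(a)\chi_{wa},\qquad 2\Pi(v)-V+1=\sum_{a'\ne v}\chi_{va'}.$$
For distinct $w,a,a'$ we have $\mathbb E\chi_{wa}\chi_{wa'}=1/3$. Together with antisymmetry in $(w,a)$, this yields
$$\mathbb E\big[\chi_{wa}(2\Pi(v)-V+1)\big]=\tfrac{V+1}3\big(\mathbf 1\{v=w\}-\mathbf 1\{v=a\}\big).$$
Summing against $p(a)$ and dividing by $V-1$ proves the first formula.

For the second, arrange the tokens as arcs of lengths $p(v)$ on a circle of circumference one. The editor draws a uniform point in the arc of $W$ and outputs the owner of the antipodal point. Then $\widetilde W\sim P$ and $\Pr(\widetilde W=W)=(2p_{(1)}-1)_+$, so the first formula gives the stated mean. It is negative because $x^2>(2x-1)_+$ for $0<x<1$. ∎

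### C Proof of Theorem 2 and a Refinement

We use Shapley's (1953) expansion of a voting game into unanimity games. The signed partition weights below are formally the Ewens–Pitman weights at the inadmissible parameter $(-1,0)$; see Pitman (2006). Alternating sums that express reversal are also familiar from antipode formulas (Aguiar and Mahajan 2010). We prove everything that is needed.

**Expansion.** Let $S$ be the support of $P$, and fix $u\in(0,1)$. Möbius inversion gives numbers $a_C$, indexed by nonempty $C\subseteq S$, such that
$$\mathbf 1\{p(A)>u\}=\sum_Ca_C\mathbf 1\{C\subseteq A\}\quad\text{for all }A\subseteq\mathcal V.$$
Taking $A=S$ shows that $\sum_Ca_C=1$.

If $A$ is the set of tokens laid out before $w$, then $w$ is emitted exactly when $p(A)\le u<p(A\cup\{w\})$. Thus, at $U=u$,
$$\mathbf 1\{W=w\}=\sum_{C\ni w}a_C\,\mathbf 1\{w\text{ is laid out last in }C\}.\tag{5}$$
For $P_\sigma$, the same expansion holds with each $C$ replaced by the representatives of the groups that meet $C$. Let $k(\sigma,C)$ be the number of these groups. The conditional rank laws are therefore
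$$Q_P^1(\cdot\mid u)=\sum_Ca_Cm_{|C|},\qquad Q^0_{P_\sigma}(\cdot\mid u)=\sum_Ca_CM_{k(\sigma,C)}.\tag{6}$$

**Signed partitions.** For a partition $\sigma$ of a nonempty set $J$ into $j$ groups, put
$$s_J(\sigma)=(-1)^{j-1}\frac{(j-1)!}{(|J|-1)!}\prod_{B\in\sigma}|B|!\,.$$
Cutting an ordering of $J$ into $j$ nonempty pieces shows that
$$\sum_{|\sigma|=j}\prod_{B\in\sigma}|B|!=\frac{|J|!}{j!}\binom{|J|-1}{j-1}.$$
So the partitions with $j$ groups have total weight $(-1)^{j-1}\binom{|J|}j$. In particular, $s_J$ has total mass one, and the claim about $c=|s_S|$ follows.

Now add one element to $J$. Inserting it into a group $B$ multiplies the weight by $(|B|+1)/|J|$. Making it a singleton multiplies the weight by $-j/|J|$. These factors sum to one, so restricting partitions to a nonempty $C\subseteq J$ maps $s_J$ to $s_C$. With $\bar y=1-y$, we obtain
$$\sum_\sigma s_J(\sigma)\,y^{k(\sigma,C)}=1-\bar y^{|C|}.\tag{7}$$

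Let $\mathsf L$ be the linear map that sends $y^k$ to $M_k$ for $1\le k\le V$. By (4), $\mathsf L(1-\bar y^k)=m_k$. Apply $\mathsf L$ to (7) with $J=S$, multiply by $a_C$, and sum over $C$. By (6), the result is Theorem 2. ∎

Theorem 4 needs a version for a single substitution. For distinct $v,w\in S$, define under bit 1 the signed measure
$$D_{w,v}=\Pr\{(U,\Pi(w))\in\cdot\,,\ W=w\}-\Pr\{(U,\Pi(v))\in\cdot\,,\ W=w\}.$$

**Lemma 1.** *There are weights $d(\sigma)\ge0$ on partitions of $S$ with at least two groups such that*
$$D_{w,v}=\sum_\sigma(-1)^{|\sigma|-1}d(\sigma)\big(Q^0_{P_\sigma}-Q_\varnothing\big),\qquad\sum_{|\sigma|=j}d(\sigma)=\frac1{n-1}\binom nj\quad(j\ge2).$$

*Proof.* By (3) and (5),
$$D_{w,v}(\cdot\mid u)=\sum_{C\ni w}a_C\,\frac{m_{|C|}-m_1}{|C\setminus\{v\}|}.\tag{8}$$

Draw $x$ uniformly from $[0,1]$. Let the random set $J\subseteq S$ contain $v$, exclude $w$, and contain each other token independently with probability $x$. Given a partition $\sigma$, delete the group containing $w$, which leaves a partition $\sigma'$ of a set $J'$. Define
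$$d(\sigma)=\Pr(J=J')\,|s_{J'}(\sigma')|.$$
The signed weights $(-1)^{|\sigma|}d(\sigma)$ amount to drawing $J$, partitioning it by $s_J$, and adding the group $S\setminus J$. They have total mass one.

Fix a nonempty $C\subseteq S$, and put $i=|C\cap J|$. By (7), the signed mean of $y^{k(\sigma,C)}$ given $J$ is $y$ if $i=0$, is $y(1-\bar y^i)$ if $0<i<|C|$, and is $1-\bar y^i$ if $i=|C|$. In all cases it equals
$$y-y\bar y^i+y\mathbf 1\{i=0\}+\bar y(1-\bar y^{|C|})\mathbf 1\{i=|C|\}.\tag{9}$$
Let $q=|C\setminus\{v,w\}|$ and $\iota=\mathbf 1\{v\in C\}$. Then
$$\mathbb E[y\bar y^i]=\bar y^\iota\int_0^1y(1-xy)^q\,dx=\frac{\bar y^\iota-\bar y^{q+\iota+1}}{q+1},\qquad\Pr(i=0)=\frac{1-\iota}{q+1}.$$
Since $\bar y^\iota-y(1-\iota)=\bar y$, the first three terms of (9) have mean
$$y-\frac{\bar y-\bar y^{q+\iota+1}}{q+1}.$$

If $w\in C$, then $|C|=q+\iota+1$ and the last term of (9) vanishes. If $w\notin C$, then $|C|=q+\iota$ and $\Pr(i=|C|)=1/(q+1)$, so the last term cancels the fraction. Therefore
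$$\sum_\sigma(-1)^{|\sigma|-1}d(\sigma)\big(y^{k(\sigma,C)}-y\big)=\begin{cases}\dfrac{1-\bar y^{|C|}-y}{|C\setminus\{v\}|},&w\in C,\\[2mm]0,&w\notin C.\end{cases}$$
Applying $\mathsf L$ and using (6) and (8) proves the identity. Taking $C=S$ and comparing coefficients of $y^j$ gives the totals. ∎

### D Proof of Theorem 3

Call a law of $(U,\Pi,\widetilde W)$ *invariant* if it is unchanged by $(\Pi,\widetilde W)\mapsto(\Pi\circ\tau^{-1},\tau(\widetilde W))$ for every relabeling $\tau$.

**Lemma 2.** *Consider an invariant law under which $(U,\Pi(\widetilde W))$ has distribution*
$$Q_\varnothing+\int(-1)^{n(P')-1}\big(Q^0_{P'}-Q_\varnothing\big)\,\nu(dP').$$
*Suppose $\nu$ is a nonnegative measure on laws with at least two tokens, and $\int\lambda_{n(P')}\,\nu(dP')\le1$. Then some bit-0 source and editor produce i.i.d. copies of this invariant law.*

*Proof.* At each position, draw $P'$ from the subprobability measure $\lambda_{n(P')}\nu(dP')$. With the remaining probability use a point mass, which produces $Q_\varnothing$.

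If $j=n(P')$ is odd, keep the emitted token. If $j$ is even, replace it by a uniformly chosen different token of the support. For each fixed token $v$ we have $(U,\Pi(v))\sim Q_\varnothing$, so the replacement produces
$$\frac{jQ_\varnothing-Q^0_{P'}}{j-1}=Q_\varnothing-\frac{Q^0_{P'}-Q_\varnothing}{\lambda_j}.$$
Averaging over $P'$ gives the required law of the scalar and the rank.

Relabel the vocabulary uniformly at each position. This preserves that law and makes the forged triple invariant. Relabelings act transitively on the pairs $(\Pi,w)$ with a given value of $\Pi(w)$. An invariant law is therefore determined by the law of the scalar and the rank. ∎

**Part (b).** The signed weights in Theorem 2 sum to one, and the one-group partition produces $Q_\varnothing$. Hence
$$Q_P^1=Q_\varnothing+\sum_{|\sigma|\ge2}(-1)^{|\sigma|-1}c(\sigma)\big(Q^0_{P_\sigma}-Q_\varnothing\big),\qquad\sum_\sigma\lambda_{|\sigma|}c(\sigma)=\Lambda(n(P)).$$
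Average over $\pi$ and apply Lemma 2. The honest law is invariant by Assumption 1.

**Frame-proofness.** Note that $\int\omega=1$ and $|h|\le K:=4\|f\|_\infty\sqrt N/\log N$.

Fix any $P$ and run it with bit 0. Call $u$ *clean* if the tokens with $p(v)\le u$ have total mass at most $u$. If $u$ is not clean, one of these tokens has $p(v)>u/V$, so $u\in[p(v),Vp(v))$. The unclean values thus have $\omega$-mass at most $4V\log V/\log N$.

For clean $u$, let $C=\{v:p(v)>u\}$ and $j=|C|\ge1$. The lowest-ranked token of $C$ has an interval that starts at or before $u$ and is longer than $u$, so this token is emitted. By (1) and (3), the mean of $f(\Pi(v))$ given $U=u$ and $W=w$ is one of
$$(-1)^{j-1}\lambda_j,\qquad\frac{(-1)^j\lambda_j}{j-1}\ \ (j\ge2),\qquad0.$$
Each is at most one. Consequently, for all $v$ and $w$,
$$\mathbb E\big[h(U,\Pi(v))\mathbf 1\{W=w\}\big]\le\int\omega(u)\Pr(W=w\mid u)\big(1+\|f\|_\infty\mathbf 1\{u\text{ unclean}\}\big)\,du.$$
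The right side does not depend on $v$. Put $\psi_P(w)=\max_v\mathbb E[h(U,\Pi(v))\mid W=w]$ and sum over $w$ to obtain
$$\sum_wp(w)\psi_P(w)\le1+\eta,\qquad\eta=\frac{4\|f\|_\infty V\log V}{\log N}.\tag{10}$$

Let $H$ be the sum of the $N$ scores in (2), and let $\theta>0$. Hoeffding's lemma states that $\mathbb Ee^{\theta Y}\le e^{\theta\mathbb EY+\theta^2K^2/2}$ whenever $|Y|\le K$. Apply it first given $\mathcal G$. Then apply it to each $\psi_{P_t}(W_t)$ given the source's past, using (10). This gives
$$\mathbb Ee^{\theta H}\le e^{N\theta^2K^2/2}\,\mathbb E\prod_te^{\theta\psi_{P_t}(W_t)}\le e^{N\theta(1+\eta)+N\theta^2K^2}.$$
Thus $\Pr(H/N>1+\eta+z)\le e^{-Nz^2/(4K^2)}$. The choice $z=2K\sqrt{\log(1/\alpha)/N}$ gives the threshold in (2) and the bound $\alpha$.

**Part (a).** Under bit 1, if $u$ is below every positive probability of $P$, the highest-ranked token of the support is emitted. By (1) and (4),
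$$\mathbb E_{M_n}f=\Lambda(n).\tag{11}$$
For each $P$, the mean score therefore equals $\Lambda(n(P))$ for all large $N$, and its absolute value is always at most $\|f\|_\infty$. Dominated convergence gives $\mathbb EH/N\to\mathbb E_\pi\Lambda(n(P))>1$. The variance of $H/N$ is at most $K^2/N\to0$, and the threshold in (2) tends to one. ∎

### E Proof of Theorem 4

Put $\gamma=(n-1)/\Lambda(n)$. Since $\Lambda(n)\ge\binom n2$, we have $\gamma\le1$.

**Part (a).** Take $N$ so large that $N^{-1/4}$ is below every positive probability of $P$. By (3) and (11), under bit 1 the quantity $n\,\mathbb E[h(U,\Pi(v))\mathbf 1\{W=w\}]$ equals $\Lambda(n)$ for $v=w$. It equals $-\Lambda(n)/(n-1)$ for other $v$ in the support, and zero for $v$ outside it. Hence
$$\mathbb E[h(U,\Pi(v))\mid W=w]\ge\frac{\mathbf 1\{v=w\}-1/n}{\gamma p(w)}\ge\ell(w)-\frac{\mathbf 1\{v\ne w\}}{\gamma p_{(2)}},$$
where
$$\ell(w)=\frac{\min\{1,p(w)/p_{(2)}\}-1/n}{\gamma p(w)},\qquad\mathbb E\,\ell(W)=\frac{1-p_{(1)}}{\gamma p_{(2)}}.$$
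The values of $\ell$ at the $N$ positions are bounded, i.i.d., and unaffected by the editor. So, uniformly over editors within the budget,
$$\mathbb E[H/N\mid\mathcal G]\ge\frac{1-p_{(1)}-\rho}{\gamma p_{(2)}}-o_{\mathbb P}(1).$$
The fraction exceeds one when $\rho<\rho^\ast$. The conditional variance is at most $K^2/N\to0$, so (2) accepts with probability tending to one.

**Part (b).** At each position, let $v$ and $w$ be the most likely and second most likely tokens, with ties broken at random. If $w$ is emitted, the editor keeps it with probability $\gamma$. In every other case it writes $v$. Each position is changed independently with probability $1-p_{(1)}-\gamma p_{(2)}=\rho^\ast$.

The edited law is invariant, and its scalar and rank have distribution $Q_\varnothing+\gamma D_{w,v}$. By Lemma 1,
$$\gamma\sum_\sigma\lambda_{|\sigma|}d(\sigma)=\frac{\gamma\Lambda(n)}{n-1}=1.$$
Lemma 2 shows that the edited honest text can be forged exactly from bit 0. A frame-proof verifier thus accepts it with probability at most $\alpha$. When $\rho>\rho^\ast$, stopping the editor after $\lfloor\rho N\rfloor$ changes alters its output with probability $o(1)$. ∎

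### F Proof of Theorem 5

**Lemma 3.** *Under bit 0, for all $P$, $v$, $w$ and $\epsilon$ with $\Pr(W=w,U<\epsilon)>0$, the law of $\Pi(v)$ given $\{W=w,U<\epsilon\}$ is stochastically at most $M_2$.*

*Proof.* Given $\Pi$, the conditioning event has probability $\min\{p(w),(\epsilon-p(A))_+\}$, where $A$ is the set of tokens ranked below $w$. This probability is nonincreasing in $A$.

If $v\ne w$, fix the relative order of $v$ and $w$. Given their ranks, $A\setminus\{v\}$ is a uniform subset of the remaining tokens, whose size depends only on $\Pi(w)$ and increases with it. The likelihood of the event is therefore a nonincreasing function of $\Pi(w)$ alone. The same is true when $v=w$.

Conditioning thus makes $\Pi(w)$ stochastically smaller and leaves the law of $\Pi(v)$ given $\Pi(w)$ unchanged. That law is a point mass at $\Pi(w)$, uniform below it, or uniform above it. Each is stochastically increasing in $\Pi(w)$. So $\Pi(v)$ is stochastically smaller than before the conditioning, when its law was $m_1$, $m_2$, or $M_2$, respectively. ∎

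**Part (a).** Put $\epsilon=\delta/2$. The reflection $(U,\Pi)\mapsto(1-U,V-1-\Pi)$ preserves the law of the key and, almost surely, the emitted token. It therefore suffices to analyze the case $U<\epsilon$.

Under $M_2$, the mean of $(R+1)/(V+1)$ is $2/3$. Lemma 3 gives $\mathbb E[e_t\mid\mathcal G]\le1$ under bit 0. Conditional independence and Markov's inequality prove frame-proofness.

For the power, suppose $\operatorname{tail}(P)\ge\delta$ and set $x_v=\min\{1,p(v)/\epsilon\}$. We claim that $\sum_vx_v\ge3$. This is immediate if at least three coordinates equal one. If one or two do, the others sum to at least $\delta/\epsilon=2$. If none does, the sum is $1/\epsilon\ge3$.

Let $A$ be the set of the $r$ highest-ranked tokens, which is a uniform $r$-subset. Under bit 1,
$$\Pr(R\ge V-r\mid U<\epsilon)=\mathbb E\min\Big\{1,\sum_{v\in A}x_v\Big\}.$$
The right side is symmetric, concave, and nondecreasing in $x$. Decrease $x$ until its coordinates sum to three. It is then a convex combination of indicators of three-element sets. The probability is therefore at least the chance that $A$ meets a fixed three-element set. In other words, given $U<\epsilon$, the rank $R$ is stochastically at least $M_3$.

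To evaluate the score under $M_3$, generate the ranking from i.i.d. uniform labels. If $Y$ is the largest of three specified labels, its rank $R$ has law $M_3$, and $\mathbb E[Y\mid R]=(R+1)/(V+1)$. Jensen's inequality gives
$$\mathbb E[e_t^{-1/2}\mid\text{past},\,U_t<\epsilon]\le\mathbb E\big(\tfrac32Y\big)^{-1/2}=\tfrac65\sqrt{2/3}<\tfrac{49}{50}.$$
The two end regions have total probability $\delta$, so $\mathbb E[e_t^{-1/2}\mid\text{past}]\le1-\delta/50$. Markov's inequality for $\prod_te_t^{-1/2}$ gives the bound on $\beta$.

**Part (b).** For each honest next-token law $P$, put $z=\operatorname{tail}(P)$. Let $P'$ give masses $p_{(1)}+z/2$ and $p_{(2)}+z/2$ to the two leading tokens.

The forger's source uses $P'$ with these two masses exchanged, and the editor then exchanges the two tokens. For every key, the forward layout followed by this edit yields the same token as the reverse layout of $P'$. The source computes $P$ from the edited prefix, which is a function of its own history.

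Now compare the reverse layouts of $P$ and $P'$ under the same key. Let $q$ be the $P$-mass of whichever leading token is laid out first. Under $P$, its interval ends at $q+x$, and the other leading token's interval begins at $q+x'$, where $0\le x\le x'\le z$. Under $P'$, the boundary is at $q+z/2$. The outputs therefore differ with probability at most
$$z+(x-z/2)_++(z/2-x')_+\le3z/2.$$

Run the honest generator and the forger with the same key and the same private randomness. Their texts agree at all $N$ positions with probability at least $(1-3\delta/2)^N$. On this event, the verifier either rejects the honest text or accepts the forged one. Hence $\alpha+\beta\ge(1-3\delta/2)^N$. ∎
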